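# A Sharp Threshold for Consistent Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) with function approximation is often stabilized by reweighting the samples with an estimate of the ratio between the stationary distributions of the two policies. We determine how accurate this estimate has to be. Let $\epsilon$ be its relative error, $\gamma$ the discount factor and $H=1/(1-\gamma)$, and suppose the value function lies in a given class $\mathcal F$, with no completeness assumption. From $n$ independent transitions the minimax error has order $(\log|\mathcal F|/n)^{1/p^*}$ for an explicit $p^*$. This exponent equals $2$ inside the circle $\gamma^2+\epsilon^2=1$ and grows linearly with $H$ outside it. From a single rapidly mixing trajectory, error $\alpha\le 1/H$ takes $\exp\Theta\big(\log(1/\alpha)+\epsilon\sqrt{H\log(1/\alpha)}\big)$ steps. The same circle is the exact stability boundary of reweighted Temporal Difference (TD) learning. A second circle governs the ratio-learning stage of COP-TD. Inside it the mean dynamics converge for all features. Outside it they can reproduce any symmetric game, and computing their fixed point is PPAD-complete.

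## 1 Introduction

In OPE we estimate the value of a target policy from data collected by a behavior policy. With function approximation, a central obstacle is that the two policies visit states with different frequencies. Hallak and Mannor (2017) proposed to learn the ratio of the stationary distributions and use it to reweight TD. With the exact ratio their algorithm, COP-TD, reaches the on-policy solution.

In a large state space the ratio must itself be approximated, which leaves two questions. How much error in the ratio can value estimation tolerate? And does the ratio-learning stage still work under function approximation? We answer both:

1. We find the minimax error of OPE from independent transitions as a function of $\gamma$ and $\epsilon$ (Theorem 1). The parametric rate is attainable when $\gamma^2+\epsilon^2<1$, and no estimator attains it when $\gamma^2+\epsilon^2>1$.
2. We find the sample complexity in the on-line setting up to constants in the exponent (Theorem 2). The cost of an inexact ratio is exponential in $\epsilon\sqrt H$, up to a logarithm.
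3. We find the exact stability region of each stage of COP-TD (Theorems 3 and 4). For the ratio stage, its boundary also separates polynomial time from PPAD-completeness.

By Theorems 1 and 3, reweighted TD(0) starts to diverge exactly where root-$n$ estimation from transitions becomes impossible for every method.

## 2 Notations and Background

We consider a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$. Given a state and an action, a reward in $[-1,1]$ and a next state are drawn from a joint distribution. The target policy $\pi$ has transition matrix $P$, value function $V$ and stationary distribution $d_\pi$. The behavior policy $\mu$ has stationary distribution $d_\mu$. We write $\rho=\pi(a|s)/\mu(a|s)$ and $\rho_d=d_\pi/d_\mu$.

A *ratio estimate* is a positive function $\hat\rho$ with $\mathbb E_{d_\mu}\hat\rho=1$, fixed before the data are drawn. Put $\nu=\hat\rho\,d_\mu$ and $w=\hat\rho/\rho_d=\nu/d_\pi$. We say that $\hat\rho$ has *accuracy* $\epsilon\in(0,1)$ if
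$$\frac{\max w}{\min w}\le\kappa:=\frac{1+\epsilon}{1-\epsilon}.$$
Up to scaling, this is the condition $(1-\epsilon)\rho_d\le\hat\rho\le(1+\epsilon)\rho_d$ in Corollary 1 of Hallak and Mannor (2017). For $\hat\rho\equiv1$ it bounds the uncorrected shift.

The statistical results use four assumptions:

1. Both policies induce ergodic chains.
2. The policy $\mu$ covers $\pi$, with $\rho\le B$ and $\hat\rho\rho\le B$.
3. The estimate $\hat\rho$ has accuracy $\epsilon$.
4. We have $V\in\mathcal F$, a class of at most $F$ functions bounded by $H$, where $F\ge2$.

Assumption 4 is called realizability. We do not require $\mathcal F$ to be closed under the Bellman operator, and we do not bound the number of states.

An estimator knows the state space, both policies, $\hat\rho$, $\mathcal F$ and the parameters above. It *achieves error* $\alpha$ if, on every instance, $\mathbb E_{d_\pi}|\hat V-V|\le\alpha$ with probability at least $3/4$. In the *transition model* it sees $n$ independent behavior transitions started from $d_\mu$. In the *on-line model* it sees one behavior trajectory of length $n$ started from $d_\mu$.

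## 3 Previous Work

One family of results corrects the distribution of the data. Full importance sampling (Precup et al., 2001) and emphatic TD (Sutton et al., 2016) use products of action ratios. COP-TD and its successors (Liu et al., 2018; Gelada and Bellemare, 2019) learn a state ratio. Kolter (2011) showed that unsuitable weights can make the TD solution arbitrarily bad, and gave a matrix condition preventing this. Van der Laan and Kallus (2025; 2026) analyze fitted evaluation with estimated weights and show that a realizable ratio can be learned without completeness. We ask what remains possible when the error in the ratio does not vanish.

A second family studies realizability of the value function alone. Chen and Jiang (2019) conjectured that it is insufficient under bounded concentrability, and Foster et al. (2022) proved this. Xie and Jiang (2021) obtained polynomial bounds under a stronger condition on the transitions. Jia et al. (2024) tied the sample complexity to the concentrability of an aggregated chain, which can be exponentially large, and showed that hardness persists with trajectories. For linear classes, Amortila et al. (2023; 2026) give guarantees in terms of feature-dependent quantities. To our knowledge, no earlier work gives matching rates in terms of the size of the shift or locates the threshold.

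We borrow several tools. Pairwise comparison of candidates follows Xie and Jiang (2021), and self-normalized Bellman tests follow Zanette and Wainwright (2022). Hiding a variable in the labels of many states follows Foster et al. (2022) and Jia et al. (2024). Adding the angles of two operators is due to Gustafson (1968).

## 4 Motivation

Consider a chain whose states carry a level $g>0$. A hidden type determines whether the next step raises or lowers the level by a fixed factor. Suppose the data overweight the rising states by a factor $\kappa$, and the step sizes are tuned so that the next level $g'$ satisfies $\gamma\,\mathbb E[g'\mid g]=g$ in the data. Adding a multiple of $g$ to a candidate value function then leaves its average TD error unchanged at each level. Only the top of the chain, where the level cannot rise further, separates the candidates.

Under the target policy the level drifts down. If the bottom level is $t$ and the top level is constant, the top has stationary mass of order $t^p$, where $p>0$ solves $\mathbb E(g'/g)^p=1$. This is the usual tail exponent of a multiplicative walk (Kesten, 1973). So $n$ samples leave an uncertainty of $n^{-1/p}$. We will show that the best tuning of this example is the worst case over all MDPs.

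For $\gamma=0.99$, the parametric rate survives up to $\epsilon\approx0.14$. At $\epsilon=0.5$ the best possible rate is about $n^{-1/16}$.

## 5 The Power Test Estimator

For $p\ge2$ and $q=p/(p-1)$, define the Kantorovich-type constant and the exponent
$$K_p=\max_{0\le b\le1}\frac{(b\kappa^q+1-b)^{1/q}}{b\kappa+1-b},\qquad p^*=\min\{p\ge2:\gamma K_p\le1\}.$$
TD correlates the Bellman residual with the error itself. The next lemma shows that a high enough power of the error always has a positive correlation with the residual.

**Lemma 1.** *The function $p\mapsto K_p$ is continuous and strictly decreasing, and $K_p\le(1-\epsilon^2)^{-1/p}$ with equality at $p=2$. For every function $u$ and every $t\ge0$, the function $h=(u-t)_+$ satisfies*
$$\mathbb E_\nu\big[h^{p-1}(u-\gamma Pu)\big]\ge(1-\gamma K_p)\,\mathbb E_\nu h^p+(1-\gamma)\,t\,\mathbb E_\nu h^{p-1}.\tag{1}$$

In particular, $p^*=2$ exactly when $\gamma^2+\epsilon^2\le1$. The quantity $p\log K_p$ is a maximum of Rényi divergences of order $q$, so it tends to the corresponding maximum of Kullback–Leibler divergences. Evaluating that maximum gives
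$$\lim_{\gamma\to1}\frac{p^*}{H}=x-1-\log x,\qquad x=\frac{\log\kappa}{\kappa-1}.$$
For small $\epsilon$ the limit is about $\epsilon^2/2$.

The error of a candidate is unknown, but it is a difference of two members of $\mathcal F$. We therefore test against all such differences. Below, $\hat{\mathbb E}$ is the sample average.

> **Algorithm 1: Power Test PT($p$)**
>
> 1. Set $\Lambda=B\log F/n$ and $t=\Lambda^{1/p}$.
> 2. For all $f,f'\in\mathcal F$, put $u=(f-f')/2H$ and add $u_+^{2p-3}$ and $(u-t)_+^{p-1}$ to the test set $\Psi$.
> 3. For each transition, set $\omega=\hat\rho(s)\rho$ and $\delta_f=f(s)-r-\gamma f(s')$.
> 4. Return
> $$\hat V\in\arg\min_{f\in\mathcal F}\ \max_{\psi\in\Psi}\ \frac{|\hat{\mathbb E}[\omega\,\psi(s)\,\delta_f]|}{\sqrt{\hat{\mathbb E}[\omega\,\psi(s)^2]+\Lambda}}.$$

**Lemma 2.** *Suppose $\gamma K_p\le1$ and $\gamma K_{2p-2}<1$. In the transition model, with probability at least $0.9$,*
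$$\mathbb E_{d_\pi}|\hat V-V|\le\frac{C\kappa H}{(1-\gamma)(1-\gamma K_{2p-2})}\Big(\frac{B\log F}{n}\Big)^{1/p},$$
*where $C$ is an absolute constant.*

This rate is optimal.

**Theorem 1.** *Fix $\gamma,\epsilon$ with $\gamma^2+\epsilon^2\ne1$, and fix $B\ge2\kappa$. For all $n\ge\log F$, the smallest achievable error in the transition model is*
$$\Theta\Big(\big(\log F/n\big)^{1/p^*}\Big),$$
*with constants depending only on $\gamma,\epsilon,B$. The lower bound holds for classes spanned by $\lfloor\log_2F\rfloor$ linear features.*

On the circle the lower bound still holds, and Lemma 2 gives every rate exponent below $1/2$.

A trajectory carries more information than its separate transitions. Importance sampling over $m$ steps replaces $\gamma$ by $\gamma^m$, which reduces the exponent to order $1+H\epsilon^2/m$ at a cost of $B^m$. Balancing these two costs turns out to be optimal.

**Theorem 2.** *Let $\epsilon\le1/2$, $\gamma\ge1/2$ and $B\ge2$, and restrict to behavior chains with mixing time at most $T$, where $T\ge2$. For $\alpha\le\min\{\alpha_0,1/H\}$, let $n^*$ be the shortest trajectory length with which error $\alpha$ is achievable. Then*
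$$e^{cE}\le n^*\le e^{CE}\,T\log^2F,\qquad E=\log\tfrac1\alpha+\epsilon\sqrt{H\log\tfrac1\alpha}.$$
*The constants $\alpha_0,c>0$ are absolute, and $C$ depends only on $B$.*

Thus, for fixed $B,T,F$, error $1/H$ is achievable with polynomially many steps if and only if $\epsilon=O(\sqrt{\log H/H})$. For a constant $\epsilon$ the required length is $\exp\Theta(\sqrt{H\log H})$. All proofs are in the appendix.

## 6 Relation to COP-TD

In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(d_\pi)$, features are linearly independent, and realizability is not assumed. For $x^2+\epsilon^2<1$ write
$$\mathcal C(x,\epsilon)=\frac1{\cos(\arcsin x+\arcsin\epsilon)}=\frac1{\sqrt{(1-x^2)(1-\epsilon^2)}-x\epsilon}.$$

### 6.1 The Value Stage

TD(0) with weights $\hat\rho$ and feature matrix $\Phi$ has mean dynamics $\dot\theta=b_V-A_V\theta$, where $A_V=\Phi^\top\mathrm{diag}(\nu)(I-\gamma P)\Phi$ and $b_V=\Phi^\top\mathrm{diag}(\nu)(I-\gamma P)V$.

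**Theorem 3.** *If $\gamma^2+\epsilon^2<1$, then $A_V$ is positive definite for every MDP, every $\Phi$ and every $\hat\rho$ of accuracy $\epsilon$. The fixed point satisfies*
$$\|\Phi\hat\theta-V\|\le\mathcal C(\gamma,\epsilon)\min_\theta\|\Phi\theta-V\|.$$
*If $\gamma^2+\epsilon^2>1$, there is an instance with one feature for which $A_V<0$, so the mean dynamics diverge.*

At $\epsilon=0$ the factor is the on-policy constant $1/\sqrt{1-\gamma^2}$ (Tsitsiklis and Van Roy, 1999).

### 6.2 The Ratio Stage

COP-TD represents the ratio as $\Phi_\rho\theta$ with nonnegative features and keeps $\theta$ in the simplex $\Delta=\{\theta\ge0:\mathbb E_{d_\mu}\Phi_\rho\theta=1\}$. With $D_\mu=\mathrm{diag}(d_\mu)$ and trace parameter $\beta\in[0,1)$, its mean update is $A\theta$, where
$$A=\Phi_\rho^\top D_\mu(Y^\beta-I)\Phi_\rho,\qquad Y^\beta=(1-\beta)D_\mu^{-1}P^\top(I-\beta P^\top)^{-1}D_\mu.$$
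Its mean dynamics follow $A\theta$, projected so as to remain in $\Delta$. A *fixed point* is a $\theta\in\Delta$ such that
$$(\theta'-\theta)^\top A\theta\le0\quad\text{for all }\theta'\in\Delta.\tag{2}$$
On the standard simplex, (2) defines a symmetric Nash equilibrium of the game with payoff matrix $A$.

Here mixing plays the role of discounting. We consider instances in which $\max\rho_d/\min\rho_d\le\kappa$ and $P$ has norm at most $\sigma$ on the mean-zero functions in $L^2(d_\pi)$. Put
$$\sigma_\beta=\frac{(1-\beta)\sigma}{1-\beta\sigma^2}.$$

**Theorem 4.** *Fix rational $\epsilon,\sigma\in(0,1)$ and $\beta\in[0,1)$.*

*(a) If $\sigma_\beta^2+\epsilon^2<1$, every instance has a unique fixed point $\hat\theta$. It is globally exponentially stable, is computable in polynomial time, and satisfies*
$$\|\Phi_\rho\hat\theta/\rho_d-1\|\le\mathcal C(\sigma_\beta,\epsilon)\min_{\theta\in\Delta}\|\Phi_\rho\theta/\rho_d-1\|.$$

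*(b) If $\sigma_\beta^2+\epsilon^2>1$, then from any rational square matrix $G$ one can construct, in polynomial time, an instance in which $\Delta$ is the standard simplex and $A$ is a positive multiple of $G$. Computing a fixed point is PPAD-complete.*

*(c) In case (b) there is an instance with three features in which $\rho_d=\Phi_\rho\theta^*$ for some $\theta^*\in\Delta$, yet the mean dynamics fail to converge from every starting point other than $\theta^*$.*

Theorem 2 of Hallak and Mannor (2017) asserts convergence of the ratio stage for all nonnegative features, using the ODE method. Part (c) shows that this ODE need not converge, even when the features represent the ratio exactly. Part (a) supplies the missing condition, and shows that a large enough $\beta$ always stabilizes the mean dynamics.

## 7 Conclusion

A stationary ratio correction needs relative accuracy of order $1/\sqrt H$. Within the circle $\gamma^2+\epsilon^2<1$, reweighted TD is stable and realizability gives the parametric rate. Beyond it the rate from transitions degrades by an explicit exponent, and a single trajectory incurs a cost exponential in $\epsilon\sqrt H$.

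Some questions remain. Algorithm 1 enumerates pairs of candidates, so it is not efficient for large classes. The constants in the exponent of Theorem 2 do not match. Theorem 4 concerns the mean dynamics, and we have not analyzed the sampled recursion.

## 8 Appendix

| Symbol | Meaning |
|---|---|
| $\nu,\ w$ | Reweighted state distribution and its ratio to $d_\pi$ |
| $\epsilon,\ \kappa$ | Accuracy, and $(1+\epsilon)/(1-\epsilon)$ |
| $p,\ q$ | Conjugate exponents |
| $g,\ \tau,\ z$ | Level, hidden type and unknown sign in the hard chains |

Several proofs use the following *reset embedding*. Suppose a chain $P$ and a distribution $\nu$ satisfy $\max(\nu/d_\pi)\le\kappa\min(\nu/d_\pi)$. Stationarity of $d_\pi$ gives $\nu P\le\kappa\nu$. Introduce an action "follow", which runs the chain, and an action "reset", which gives reward $0$ and draws the next state proportionally to $\nu-\nu P/(2\kappa)$. Let $\pi$ always follow, and let $\mu$ follow with probability $1/(2\kappa)$. Then $\mu$ is ergodic, $d_\mu=\nu$ and $\rho\le2\kappa$.

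### 8.1 Proof of Lemma 1

The ratio defining $K_p$ is $\|W\|_q/\|W\|_1$ for a random variable $W\in\{1,\kappa\}$. It is maximized at some $b\in(0,1)$, and for each such $b$ it is strictly increasing in $q$. This gives strict monotonicity. Continuity follows from compactness.

At $p=2$ the maximizer is $b=1/(1+\kappa)$, so $K_2=(1+\kappa)/(2\sqrt\kappa)=(1-\epsilon^2)^{-1/2}$. The interpolation inequality $\|W\|_q\le\|W\|_1^{1-2/p}\|W\|_2^{2/p}$ gives $K_p\le K_2^{2/p}$.

Replacing a variable in $[1,\kappa]$ by a $\{1,\kappa\}$-valued one with the same mean can only increase its $q$-th moment. Hence $\|w\|_q\le K_p\|w\|_1$ under every probability measure. We may assume $h\not\equiv0$, and we apply this under the measure proportional to $h^pd_\pi$. Since $P$ does not expand $L^p(d_\pi)$, Hölder's inequality gives
$$\mathbb E_\nu[h^{p-1}Ph]\le\big(\mathbb E_{d_\pi}w^qh^p\big)^{1/q}\big(\mathbb E_{d_\pi}h^p\big)^{1/p}\le K_p\,\mathbb E_{d_\pi}[wh^p]=K_p\,\mathbb E_\nu h^p.$$
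Finally, $u\le h+t$, with equality where $h>0$. At those states $u-\gamma Pu\ge h-\gamma Ph+(1-\gamma)t$. Multiplying by $h^{p-1}$ and integrating proves (1). ∎

### 8.2 Proof of Lemma 2

We have $0\le\psi\le1$, $|\delta_f|\le2H$, $0\le\omega\le B$ and $\mathbb E[\omega\psi^2]=\mathbb E_\nu\psi^2$. There are at most $2F^3$ pairs $(f,\psi)$. By Bernstein's inequality, with probability at least $0.9$ all of them satisfy
$$|(\hat{\mathbb E}-\mathbb E)[\omega\psi\delta_f]|\le CH\sqrt{\Lambda(\mathbb E_\nu\psi^2+\Lambda)},\qquad \frac1C\le\frac{\hat{\mathbb E}[\omega\psi^2]+\Lambda}{\mathbb E_\nu\psi^2+\Lambda}\le C.$$
Also $\mathbb E[\omega\psi\delta_f]=\mathbb E_\nu[\psi\,(I-\gamma P)(f-V)]$. So the objective at $V$, and hence at $\hat V$, is at most $CH\sqrt\Lambda$. For either choice of $u=\pm(\hat V-V)/2H$, it follows that
$$|\mathbb E_\nu[\psi(u-\gamma Pu)]|\le C\sqrt{\Lambda(\mathbb E_\nu\psi^2+\Lambda)}\quad\text{for all }\psi\in\Psi.\tag{3}$$

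Put $\zeta=1-\gamma K_{2p-2}$. First take $\psi=u_+^{2p-3}$, for which $\psi^2\le u_+^{2p-2}$. Combining (3) with (1), at exponent $2p-2$ and threshold $0$, gives
$$\mathbb E_\nu u_+^{2p-2}\le C\Lambda/\zeta^2.$$
Next take $\psi=h^{p-1}$ with $h=(u-t)_+$. Again $\psi^2\le u_+^{2p-2}$, so (1) and (3) give
$$(1-\gamma)\,t\,\mathbb E_\nu h^{p-1}\le C\Lambda/\zeta.$$
Since $\Lambda=t^p$ and $p-1\ge1$, Jensen's inequality yields $\mathbb E_\nu u_+\le t+\mathbb E_\nu h\le Ct/((1-\gamma)\zeta)$. Add the bounds for the two signs and use $d_\pi\le\kappa\nu$. ∎

### 8.3 The Hard Chains

Both lower bounds use one construction, with these ingredients:

- A law $Q$ for a sequence of finitely valued *moves* $y_1,\dots,y_m$.
- Two $Q$-martingales adapted to the moves, $M_i>0$ and $L_i\in[l_-,l_+]$, with $M_0=L_0=1$ and $0<l_-<1<l_+$. We put $\xi_i=\gamma^{-i}M_i$, let $\xi_{\min},\xi_{\max}$ be its extreme values over all $i$ and all moves, and require $Q(\xi_m<1)>0$.
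- Numbers $0<t\le\bar g\le1/(2\xi_{\max})$, a function $\eta=\eta(g)\in[0,1]$, a large integer $D$ and a sign $z$.

**Blocks.** For a starting level $g\le\bar g$, let $g_i=g\xi_i$. Then $\gamma g_i-g_{i-1}$ is a martingale difference. Extend $Q$ by independent fair signs $r_1,\dots,r_m$, and write $\mathcal H_i=(y_j,r_j)_{j\le i}$. Define
$$c_i=\mathbb E_Q[(L_i-L_{i-1})(\gamma g_i-g_{i-1})\mid\mathcal H_{i-1}],\qquad \tilde L_i=1+(1-\eta)\Big(L_i-1-z\sum_{j\le i}c_jr_j\Big).$$
We require
$$\sum_i|c_i|\le\eta\min\{1-l_-,\,l_+-1\},\tag{4}$$
which keeps the martingale $\tilde L_i$ in $[l_-,l_+]$. We can therefore extend $Q$ by a *type* $\tau\in\{l_-,l_+\}$ with $\mathbb E_Q[\tau\mid\mathcal H_m]=\tilde L_m$. The marginal law of $\tau$ is fixed by $\mathbb E_Q\tau=1$. The marginal law of $\mathcal H_m$ does not depend on $z$.

The martingale difference $\delta_i=r_i+z(\gamma g_i-g_{i-1})$ satisfies
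$$\mathbb E_Q[\tau\delta_i\mid\mathcal H_{i-1}]=\mathbb E_Q[(\tilde L_i-\tilde L_{i-1})\delta_i\mid\mathcal H_{i-1}]=(1-\eta)(zc_i-zc_i)=0.$$
The indicator of each type is an affine function of $\tau$, so
$$\mathbb E_Q[\delta_i\mid\mathcal H_{i-1},\tau]=0.\tag{5}$$

**The target chain.** A *node* is the list of moves in the blocks completed since the last visit to the *root*, which is the empty list. The root has level $t$, and each block multiplies the level by its $\xi_m$. One additional node, the *floor*, has level $t_0=\gamma\xi_{\min}t$. At a node of level $g$, the first applicable rule is used:

1. If $g<\gamma t$, the reward is $0$. The chain moves to the root or the floor, with probabilities that make the expected next level $g/\gamma$.
2. If $g>\bar g$ or the node contains $D$ blocks, the node is *revealing*. The chain moves to the root, and the reward is a random sign with mean $z(g-\gamma t)$.
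3. Otherwise a block starts. On arrival a type is drawn with probabilities $\tau Q(\tau)$. The next $m$ transitions draw the move $y_i$ and reward $r_i$ from $Q(\cdot\mid\mathcal H_{i-1},\tau)$.

Inside the block at node $v$, the state is $(v,\mathcal H_i,\tau)$ with $0\le i<m$, and its level is $g_i$. We discard unreachable states. The *visible* part of a state omits $\tau$.

The chain is irreducible. For large $D$ the floor is reachable, and its self-loop makes the chain aperiodic. By (5) and rules 1 and 2, $z$ times the level solves the Bellman equation. Thus $V=zg$ and $t_0\le|V|\le1/2$.

Under the target chain, the moves of a block have law
$$\big(\eta+(1-\eta)L_m\big)\,Q,\tag{6}$$
which does not depend on $z$. Hence neither does the stationary mass $d_\pi(v)$ of any node, and
$$d_\pi(v,\mathcal H_i,\tau)=d_\pi(v)\,\tau\,Q(\mathcal H_i,\tau).\tag{7}$$

The stationary mass of the revealing nodes is at most the probability that an excursion from the root reaches one. The contribution of the depth limit tends to $0$ as $D\to\infty$, because a bounded run of blocks with $\xi_m<1$ ends the excursion.

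**Hiding the types.** Replace each visible state by $N$ labeled copies. Divide the labels equally among its hidden variants by a uniformly random assignment, which is part of the MDP. Whenever a state is entered, its label is drawn uniformly from those assigned to it.

Averaged over the assignment, the labels in a sample of size $n$ are within total variation $O(n^2/N)$ of uniform labels independent of everything else. We take $N$ large, so the estimator effectively sees only the visible data. For a distribution $\nu$, we write $\bar\nu$ for its visible marginal with uniform labels.

### 8.4 Proof of Theorem 1

**Upper bound.** Apply Lemma 2 with $p=p^*$. Inside the circle, $p^*=2$ and $\gamma K_2<1$. Outside it, $2p^*-2>p^*$, so $\gamma K_{2p^*-2}<1$.

**Lower bound for $p^*=2$.** Let $k=\lfloor\log_2F\rfloor$. Take $k$ states, uniform transitions and $\mu=\pi$. For $V\in\{-t,t\}^k$, let the reward be a random sign with mean $V(s)-\gamma V(s')$. Changing one coordinate of $V$ changes the sample law by Kullback–Leibler divergence $O(nt^2/k)$. For $t$ a small multiple of $\sqrt{k/n}$, the total variation is at most $0.2$.

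We finish by Assouad's argument. Under a uniform prior, any guess of the signs has an expected fraction of errors at least $0.4$. It therefore errs on at least a tenth of them with probability at least $1/3$. This forces error $\Omega(t)$.

**Lower bound for $p=p^*>2$.** Now $\gamma K_p=1$. Let $W\in\{1,\kappa\}$ have the law $\mathbb P$ that attains $K_p$. Apply Section 8.3 with $m=1$, $y_1=W$ and
$$Q=\frac{W}{\|W\|_1}\,\mathbb P,\qquad L_1=\frac{\|W\|_1}{W},\qquad \xi_1=\Big(\frac{W}{\|W\|_q}\Big)^{q-1}.$$
Then $\mathbb E_QM_1=\gamma K_p=1$, $\mathbb E_QL_1=1$ and $\mathbb E_{\mathbb P}\xi_1^p=1$. Let $l_-,l_+$ be the two values of $L_1$, so that $l_+/l_-=\kappa$. Since $|c_1|=O(g)$, condition (4) holds with $\eta=C_0g$ for a constant $C_0$ and small $\bar g$.

By (6), the move has law $(1-\eta)\mathbb P+\eta Q$. Strict convexity gives $\mathbb E_{\mathbb P}\xi_1^{p+1/2}>1$. So for a small constant $\bar g$, the next level $g'$ satisfies
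$$\mathbb E\,g'^p\le(1+Cg)\,g^p,\qquad \mathbb E\,g'^{p+1/2}\ge(1+c)\,g^{p+1/2}.$$
After shrinking $\bar g$ until $C\sqrt{\bar g}\le c$, the function $g^p-g^{p+1/2}$ is a nonnegative supermartingale over the blocks of an excursion. It is bounded below on $[\bar g,1/2]$. For large $D$, the revealing nodes therefore have mass $O(t^p)$.

Take $k$ copies of this chain, with signs $z_1,\dots,z_k$. From a revealing node, move to the root of a uniformly chosen copy, with a random sign reward of mean $V(s)-\gamma V(s')$. Here $V=z_jg$ on copy $j$, and this function still solves the Bellman equation. Let $\mathcal F$ consist of these $2^k$ functions.

Let $\nu\propto d_\pi/\tau$, with $\tau=1$ outside blocks, and apply the reset embedding with $\hat\rho\equiv1$. Assumptions 1–4 hold. By (7), the type at a block node has law $Q$ under $\nu$. The visible move and reward therefore have law $Q$, whatever the signs. The visible marginals of $\nu$ and $\nu P$, and hence of the reset law, are also independent of the signs.

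Thus $z_j$ affects the visible data only through transitions from a revealing node that start or end in copy $j$. Each sample is such a transition with probability $O(t^p/k)$. Taking $t$ a small multiple of $(k/n)^{1/p}$ makes the total variation between neighboring sign vectors at most $0.2$.

Guess $z_j$ as the sign of the $\bar\nu$-average of $\hat V$ on copy $j$. Each wrong guess contributes at least $t_0/k$ to $\mathbb E_{\bar\nu}|\hat V-V|$. Both types have constant probability, so $d_\pi\ge c\bar\nu$. Assouad's argument now gives error $\Omega(t)$. ∎

### 8.5 Proof of Theorem 2

Write $\ell=\log(1/\alpha)$ and $x=\epsilon\sqrt{H\ell}$, so that $E=\ell+x$.

**Upper bound.** Let $m=\lceil x\rceil$ and $p=2+4H\epsilon^2/m$. Extract $n_0$ segments of length $m$, separated by $T\lceil\log_2(10n_0)\rceil$ steps. Their joint law is within total variation $0.1$ of independent stationary segments.

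Run Algorithm 1 on the segments with
$$\omega=\hat\rho(s_0)\prod_{i<m}\rho_i\le B^m,\qquad \delta_f=f(s_0)-\sum_{i<m}\gamma^ir_i-\gamma^mf(s_m).$$
We still have $|\delta_f|\le2H$, so the proof of Lemma 2 applies with $(P^m,\gamma^m,B^m)$ in place of $(P,\gamma,B)$ and the same $H$. By Lemma 1,
$$\gamma^mK_{2p-2}\le\gamma^mK_p\le e^{-m/H+2\epsilon^2/p}\le e^{-m/(2H)}\le1-\frac1{4H}.$$
The error is thus at most $CH^3(B^m\log F/n_0)^{1/p}$. Since $\log H\le\ell$ and $p\ell\le2\ell+4x$, it suffices to take $n_0=e^{CE}\log F$. Including the gaps gives the stated length.

**Lower bound.** If $x\le256\ell$, the first example of Section 8.4 with $k=1$ gives $n^*\ge c\alpha^{-2}$, which suffices. Otherwise, let $m$ be the largest perfect square not exceeding $x$, so $m\ge x/4$. Put
$$p=\frac{\epsilon^2}{128\,m\log(1/\gamma)}\ge\frac{x}{256\,\ell}>1.$$
Under $Q$, let the moves be fair signs until their sum reaches $\pm\sqrt m$, and zero afterwards. Set
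$$Z_i=\frac1{\sqrt m}\sum_{j\le i}y_j,\qquad L_i=1-\frac\epsilon2Z_i,\qquad M_i=\prod_{j\le i}\Big(1+\frac{\epsilon\,y_j}{8p\sqrt m}\Big).$$
Take $l_\pm=1\pm\epsilon/2$, $\eta=1/2$, $\bar g=1/4$ and $t=64\alpha$. Then $1/2\le\xi_i\le2$ and $\sum_i|c_i|\le g\epsilon^2/8\le\epsilon/4$, so (4) holds.

The variable $Z=Z_m$ is symmetric and lies in $[-1,1]$. By optional stopping, $m\,\mathbb E_QZ^2$ is the expected number of nonzero moves. Hence $\mathbb E_QZ^2$ is at least the probability of not reaching $\pm\sqrt m$. It is also at least the probability of reaching it, so $\mathbb E_QZ^2\ge1/2$. Using (6) and $M_m^p\le e^{\epsilon Z/8}$,
$$\mathbb E\,\xi_m^p\le e^{\epsilon^2/128}\,\mathbb E_Q\Big[\Big(1-\frac{\epsilon Z}4\Big)e^{\epsilon Z/8}\Big]\le e^{\epsilon^2/128}\Big(1-\frac{\epsilon^2}{64}\mathbb E_QZ^2\Big)<1.$$
So $g^p$ is a supermartingale over the blocks of an excursion. For large $D$ and small $\alpha_0$, the revealing nodes have mass at most $2(256\alpha)^p\le2e^{-x/512}$.

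We make one change to the chain. The type $\tau'$ of the next block is drawn in advance and stored as a second hidden coordinate. When a block starts, it takes the stored type and a new one is drawn. This leaves $V$ unchanged. Under $d_\pi$, the type $\tau'$ is independent of the rest of the state and has law $\tau'Q(\tau')$.

Let $\nu_0\propto d_\pi/(\tau\tau')$, again with $\tau=1$ outside blocks. The target policy always follows the chain. The behavior policy follows it with probability $1/2$, and otherwise resets to $\nu_0$ with reward $0$. Its mixing time is at most $2$, and
$$d_\mu=\sum_{j\ge0}2^{-j-1}\nu_0P^j.$$
The ratio $\nu_0/d_\pi$ varies by a factor of at most $(l_+/l_-)^2\le\kappa\le3$, and applying $P$ preserves its upper and lower bounds. So $\hat\rho\equiv1$ has accuracy $\epsilon$. We take $\mathcal F=\{g,-g\}$.

A run of at most $m$ follow actions started from $\nu_0$ uses only the current block and the next. By (7), both are distributed according to $Q$. The visible law of the run therefore does not depend on $z$ until a revealing transition occurs.

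Generate the stationary trajectory from its last reset before time $0$. The probability of a run longer than $m$ is at most $(n+1)2^{-m}$. The probability of a revealing transition is at most the expected number of visits to revealing nodes, which is $O(ne^{-x/512})$. Hence the visible laws for $z=\pm1$ are within total variation $O(ne^{-x/512})$.

Finally, $|\tilde L_i-1|\le3\epsilon/8$, so each type has conditional $Q$-probability at least $1/8$ given the history. This gives $d_\pi\ge\nu_0/3\ge\bar\nu_0/12$. Since $|V|\ge t_0\ge16\alpha$, any estimate with error $\alpha$ satisfies $\mathrm{sign}(\mathbb E_{\bar\nu_0}\hat V)=z$. Success with probability $3/4$ requires total variation at least $1/2$. Thus $n^*\ge c\,e^{x/512}$, which proves the claim for small $\alpha_0$. ∎

### 8.6 Proof of Theorem 3

We first establish three facts, which are also used for Theorem 4.

**Weights.** Multiplication by a positive function $W$ with $\max W/\min W\le\kappa$ turns every vector by at most $\arcsin\epsilon$. Indeed, after scaling, $\|Wx-x\|\le\epsilon\|x\|$. In $\mathbb R^2$ the bound is attained by $W=\mathrm{diag}(\kappa,1)$ at $x=(1,\sqrt\kappa)$.

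**Bootstrapping.** If $\|a\|=\|a'\|=1$, the angle between $a-\beta\sigma a'$ and $a-\sigma a'$ is at most $\arcsin\sigma_\beta$, and this is attained in $\mathbb R^2$. To see this, let $\vartheta$ be the angle between $a$ and $a'$. The angle in question has tangent
$$\frac{(1-\beta)\sigma\sin\vartheta}{1+\beta\sigma^2-(1+\beta)\sigma\cos\vartheta},$$
whose maximum over $\vartheta$ is $\sigma_\beta/\sqrt{1-\sigma_\beta^2}$. As $\sigma_\beta$ increases with $\sigma$, the bound also holds when $\|a'\|\le1$.

**A negative direction.** Call $(d,R,W)$ a *component* if $d$ is a positive measure on a finite set, $R$ is a Markov matrix preserving $d$, and $W$ takes values in $\{1,\kappa\}$. Its bilinear form is
$$\mathcal E(x,y)=\sum_sd(s)W(s)\,x(s)\,\big[(I-\sigma R)(I-\beta\sigma R)^{-1}y\big](s).$$
We claim that if $\sigma_\beta^2+\epsilon^2>1$, some component has $\mathcal E(x,x)<0$.

The two extremal angles now sum to more than $\pi/2$. After rotating and reflecting the extremal pair, we obtain unit vectors $a,a'\in\mathbb R^2$ with
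$$(a-\beta\sigma a')^\top\mathrm{diag}(\kappa,1)(a-\sigma a')=-c<0.$$
By continuity we may assume that both coordinates of $a$ are nonzero. Let a random letter $j\in\{1,2\}$ have probability $a_j^2$, and put $\xi_j=a_j'/a_j$, so that $\mathbb E\xi^2=1$.

The states are the words of length $1$ to $D$, and $d$ gives each word the product of its letter probabilities. The matrix $R$ appends a random letter, except at length $D$, where it restarts with one random letter. Let $W=\kappa$ if the last letter is $1$, and $W=1$ otherwise.

Let $\varphi$ be the product of $\xi_j$ over all letters but the last, and put $x=(I-\beta\sigma R)\varphi$. Below length $D$ we have $R\varphi=\xi_{\rm last}\varphi$, and $\varphi^2$ has mean $1$ at each length. Each length below $D$ therefore contributes $-c$ to $\mathcal E(x,x)$. Length $D$ contributes at most $4\kappa$. Taking $D$ large proves the claim. Since the inequality is strict, the letter probabilities and $x$ can be made rational.

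**The theorem.** Suppose $\Theta=\arcsin\gamma+\arcsin\epsilon<\pi/2$. Apply the first two facts with $\sigma=\gamma$ and $\beta=0$. The operator $S=w(I-\gamma P)$ turns every vector by at most $\Theta$, so $A_V$ is positive definite.

Let $\hat x=\Phi\hat\theta-V$ and $x=\Phi\theta-V$. The fixed point equation gives $\langle\hat x-x,S\hat x\rangle=0$. Hence
$$\cos\Theta\,\|\hat x\|\,\|S\hat x\|\le\langle\hat x,S\hat x\rangle\le\langle x,S\hat x\rangle\le\|x\|\,\|S\hat x\|,\tag{8}$$
which is the stated bound.

Outside the circle, use the negative component with $\sigma=\gamma$, $\beta=0$, $P=R$, $w\propto W$ and the single feature $x$. A small holding probability makes $P$ aperiodic and keeps $A_V<0$. The reset embedding completes the instance. ∎

### 8.7 Proof of Theorem 4

Let $P^*$ be the adjoint of $P$ in $L^2(d_\pi)$, and put $\mathcal L=(I-P^*)(I-\beta P^*)^{-1}$. Direct substitution gives $\mathcal L\mathbf 1=0$ and
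$$(\rho_dx)^\top D_\mu(Y^\beta-I)(\rho_dy)=-\langle x,\rho_d\,\mathcal Ly\rangle.\tag{9}$$
Rescaling the coordinates of $\theta$ turns $\Delta$ into the standard simplex and (2) into the symmetric equilibrium condition for a matrix $\tilde A$. So a fixed point always exists.

**(a)** The mean-zero functions are invariant under $P^*$, which has norm at most $\sigma$ on them. By Section 8.6, the operator $S=\rho_d\mathcal L$ turns each such function by at most $\Theta=\arcsin\sigma_\beta+\arcsin\epsilon<\pi/2$.

For $\theta,\theta'\in\Delta$, the function $\Phi_\rho(\theta-\theta')/\rho_d$ has mean zero under $d_\pi$. By (9) there is an instance-dependent $c>0$ with
$$(\theta-\theta')^\top A(\theta-\theta')\le-c\,|\theta-\theta'|^2.$$
Projection onto a convex set cannot increase distances, so any two solutions of the mean dynamics approach each other exponentially fast. This proves uniqueness and stability.

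For $\hat x=\Phi_\rho\hat\theta/\rho_d-1$ and $x=\Phi_\rho\theta/\rho_d-1$, condition (2) reads $\langle\hat x-x,S\hat x\rangle\le0$. Inequality (8) then gives the error bound.

The equilibrium minimizes $\max_i(\tilde A\theta)_i-\theta^\top\tilde A\theta$ over the standard simplex, with minimum $0$. This is a convex quadratic program, which can be solved exactly in polynomial time (Kozlov et al., 1979).

**(b)** The forms of components add under disjoint unions and scale with $d$. Section 8.6 gives a rational component with a negative direction. The directed 3-cycle with $W=1$ has a positive direction, namely the constants. Its form is not symmetric, because its operator has the nonreal eigenvalue $(1-\sigma e^{2\pi i/3})/(1-\beta\sigma e^{2\pi i/3})$.

Choose rational functions $e,f$ on the cycle with $\mathcal E(e,f)-\mathcal E(f,e)=1$. Their $2\times2$ matrix under $\mathcal E$ differs from $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ by a rational symmetric matrix. This difference is a rational combination of the matrices $aa^\top$ for $a=(1,0),(0,1),(1,1)$.

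To cancel one such term, attach a component with a direction $x$ of the opposite sign, extend $(e,f)$ to it by $(a_1x,a_2x)$, and scale its measure. We obtain a fixed rational component with
$$\mathcal E(e,f)=1,\qquad \mathcal E(e,e)=\mathcal E(f,f)=\mathcal E(f,e)=0.$$

Given a $k\times k$ matrix $G$, take $k$ copies of this component and set $v_i=e_i-\sum_lG_{li}f_l$. These functions are linearly independent, and $\mathcal E(v_i,v_j)=-G_{ij}$. Duplicate the whole union, extend each $v_i$ to the duplicate with the opposite sign, and normalize $d$. Define the target chain by
$$d_\pi=d,\qquad P^*=\sigma R+(1-\sigma)\mathbf 1d^\top.$$
It is ergodic and has norm at most $\sigma$ on mean-zero functions. Use the reset embedding with $d_\mu\propto d/W$, so that $\rho_d\propto W$.

Take the features $\phi_i=\rho_d(1+\eta v_i)$, with a rational $\eta>0$ small enough to keep them positive. Each has $d_\mu$-mean $1$, so $\Delta$ is the standard simplex. Exchanging the two duplicates negates $\mathcal Lv_j$ and fixes $\rho_d$, so $\langle1,\rho_d\mathcal Lv_j\rangle=0$. By (9), $A$ is a positive multiple of $G$. The instance has $O(k)$ states and polynomial bit length.

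Finding a symmetric Nash equilibrium of a symmetric bimatrix game is PPAD-complete (Chen et al., 2009, with the symmetrization of Gale et al., 1950). We have given reductions to and from this problem.

**(c)** We use an unstable rock–paper–scissors game, a standard example for projection dynamics (Sandholm et al., 2008). Let $G$ be the circulant matrix with first row $(1,-5,4)$. Its rows and columns sum to zero, so replacing $v_i$ by $v_i-(v_1+v_2+v_3)/3$ does not change $A$. The features remain linearly independent, and $\Phi_\rho\theta^*=\rho_d$ at $\theta^*=(1/3,1/3,1/3)$.

For vectors $x$ with zero sum, $x^\top Gx=\frac32|x|^2$. So $\theta^*$ is the only interior equilibrium. No equilibrium has support of size one, since every strategy is beaten by another. None has support of size two, since on each pair one strategy strictly dominates the other.

The limit of a convergent solution satisfies (2), and so would have to be $\theta^*$. But in the interior of $\Delta$, the derivative of $|\theta-\theta^*|^2$ is a positive multiple of $|\theta-\theta^*|^2$. No solution started elsewhere can therefore approach $\theta^*$. ∎
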